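# Global Model Checking of Constraint LTL over Trees Is Ackermannian with Lexicographic Order and Length Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint LTL over the infinite $k$-ary tree, for finite $k\ge2$, has two known extensions with PSPACE-complete satisfiability. One adds the lexicographic order to the prefix order. The other adds comparisons between the lengths of greatest common prefixes. We study global model checking, which asks for a finite automaton describing all initial data values from which a specification can be met. For either extension alone we solve this problem in elementary time. For their combination the automaton is still computable, but its minimal size has no primitive recursive bound, and inclusion between two such sets of initial values is Ackermann-complete. The lower bounds need no constants and hold on the binary tree. The number of variables is part of the input.

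## 1 Introduction

In constraint LTL, the atomic formulas compare current and future values of variables that range over a fixed structure. For programs that manipulate strings, the natural structure is the tree of finite words with the prefix order. Kartzow and Weidner [7] proved that satisfiability and model checking over this tree are PSPACE-complete, even with the lexicographic order. Demri and Deters [2] obtained the same bound for satisfiability when lengths of greatest common prefixes can be compared instead.

Kartzow and Weidner proposed lifting their results to *global* model checking, where one computes the set of all initial values that admit a satisfying run. They also asked whether the two logics can be unified. We show that the price of making both improvements at once is Ackermannian. Over the $k$-ary tree, for every finite $k\ge 2$, we obtain the following bounds.

| Constraints besides the prefix order | Computing an automaton for the initial values | Inclusion of sets of initial values |
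|---|---|---|
| lexicographic order | elementary time | elementary |
| lengths of common prefixes | elementary time | elementary |
| both | Ackermannian time suffices, Ackermannian size is necessary | Ackermann-complete |

Our main result is the lower bound in the last row. None of these constraints can say that one word is a child of another, and every run survives the insertion of new levels into the tree. An automaton therefore cannot walk along a word letter by letter. In the combined logic it can, however, read a letter at a guessed position, and it can change that letter at the cost of losing all later ones. This suffices to increase a binary number by an uncontrolled amount. If an $m$-digit number is increased $2^m-1$ times, every increase must be by one, and the carries visit every digit. Reliable access to $m$ positions thus yields a clock that gives reliable access to $m+1$ other positions. We iterate this along a finite tree of Ackermannian size, keeping the recursion stack in a few word variables.

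The result relates to earlier work as follows.

1. Over the integers, global model checking was studied by Bozzelli and Pinchinat [1] for gap-order constraints. Mayr and Totzke [9] proved that EF model checking of these systems is PSPACE-hard and has an Ackermannian upper bound. Over trees with the combined constraints, we obtain Ackermann-completeness for one fixed EF formula.
2. Later work on string constraints treats satisfiability and emptiness. Demri and Quaas [3] consider branching models. Michaliszyn [10] proves PSPACE-completeness for prefix and suffix constraints, and undecidability once infix incomparability is added. We know of no earlier lower bound beyond PSPACE for the inclusion problem studied here.
3. Using small exact counters to operate larger ones goes back to Stockmeyer [14] and Lipton [8]. Our contribution is a way to do this to Ackermannian recursion depth with neither a successor relation nor a reliable stack.
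4. Our upper bounds limit the length of shortest runs. They combine the gap insertions and common ancestor trees of [7] with a case distinction in the style of Rackoff [12]. Grohe and Schwandtner [5] proved a related boundedness theorem for Datalog on uncoloured linear orders.

The lower bound concerns sets of initial values. It says nothing about the complexity of satisfiability, which we do not study. We also leave open the exact complexity in the two elementary cases, and whether comparing lengths of whole words, rather than of common prefixes, suffices for the lower bound.

## 2 Global Model Checking with Constraints over Trees

We first fix the logics and the automata. We then state two technical theorems on constraint automata and derive the results on global model checking from them. Their proofs occupy the rest of the paper.

### 2.1 LTL with Constraints

Fix a finite $k\ge2$ and let $\Sigma=\{0,\dots,k-1\}$. On $\Sigma^*$ we write $\preceq$ for the prefix order, $\sqsubseteq$ for the lexicographic order and $\sqcap$ for the greatest common prefix. *Subword* always means scattered subword.

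A *term* is a constant from $\Sigma^*$ or an expression $\mathsf X^ix$, which denotes the value of the variable $x$ after $i$ steps. The *atomic constraints* are

$$s=t,\qquad s\preceq t,\qquad s\sqsubseteq t,\qquad |s\sqcap t|\le|s'\sqcap t'|$$

for terms $s,t,s',t'$. Note that $|s|=|s\sqcap s|$. The logic LTL(lex, len) is LTL over these atoms. A formula with $n$ variables is evaluated on *data words* $(\bar w_i)_{i\in\mathbb N}$ with $\bar w_i\in(\Sigma^*)^n$. Omitting length comparisons gives LTL(lex), the logic of [7]. Omitting $\sqsubseteq$ gives LTL(len), the logic of [2].

### 2.2 Constraint Automata

An *$n$-dimensional constraint automaton* $\mathbb A$ has a finite state set $Q$, initial and final states, and transitions $(q,\beta,q')$. Here $\beta$ is a Boolean combination of atomic constraints on constants and on the current and next values of $n$ variables. A *configuration* is an element of $Q\times(\Sigma^*)^n$. We write $(q,\bar w)\to(q',\bar w')$ if $\beta(\bar w,\bar w')$ holds for some transition $(q,\beta,q')$. Data words are accepted by the Büchi condition.

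The *diameter* of $\mathbb A$ is the least $\delta$ such that, whenever one configuration is reachable from another, it is reachable in at most $\delta$ steps.

**Definition 1.** We write $[\![\mathbb A,\varphi]\!]$ for the set of first letters $\bar w_0$ of data words that are accepted by $\mathbb A$ and satisfy $\varphi$. The sets $[\![\mathbb A]\!]$ and $[\![\varphi]\!]$ are defined by dropping one of the two conditions.

- *Global model checking* is the task of computing a nondeterministic finite automaton (NFA) for $[\![\mathbb A,\varphi]\!]$. As usual, an NFA reads the words of a tuple synchronously, with padding.
- The *inclusion problem* asks whether $[\![\mathbb A,\varphi]\!]\subseteq[\![\mathbb B,\psi]\!]$.

For LTL(lex) and LTL(len), the automata are restricted in the same way as the formulas.

Let $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{x+1}(x)$, where the exponent denotes iteration. A bound is *Ackermannian* if it has the form $F_{p(x)}(p(x))$ with $p$ primitive recursive. The class ACK consists of the problems decidable in Ackermannian time. Completeness refers to primitive recursive reductions [13].

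**Theorem 2.** *There are numbers $N_r\ge F_r(r)$ with the following property. From $r\ge1$ in unary and a two-counter machine $M$, one can compute in polynomial time constant-free constraint automata $\mathbb A_r$ and $\mathbb B_{r,M}$ of the same dimension such that*

1. *the diameter of $\mathbb A_r$ and the number of states of every NFA for $[\![\mathbb A_r]\!]$ are at least $N_r$;*
2. *$[\![\mathbb A_r]\!]\subseteq[\![\mathbb B_{r,M}]\!]$ if and only if $M$, started with zero counters, has an accepting computation whose counters stay below $2^{N_r+2}$.*

**Theorem 3.** *In terms of its size, the diameter of a constraint automaton has*

1. *an Ackermannian bound in general,*
2. *a doubly exponential bound if the automaton does not use $\sqsubseteq$, and*
3. *a triply exponential bound if it does not use length comparisons.*

### 2.3 Global Model Checking and Inclusion

**Theorem 4.** *Let $k\ge2$ be finite.*

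1. *Global model checking for LTL(lex, len) is possible in Ackermannian time. There are constant-free formulas $\varphi_r$ of size polynomial in $r$ such that every NFA for $[\![\varphi_r]\!]$ has at least $F_r(r)$ states.*
2. *The inclusion problem for LTL(lex, len) is ACK-complete. Hardness already holds for deciding $[\![\varphi]\!]\subseteq[\![\psi]\!]$, or $[\![\varphi]\!]=[\![\psi]\!]$, for constant-free formulas.*
3. *For LTL(lex) and for LTL(len), global model checking and inclusion are solvable in elementary time.*

*Proof.* **Upper bounds.** Let $\mathbb A$ and $\varphi$ be given. Auxiliary variables holding future values remove all terms $\mathsf X^ix$ with $i\ge2$. As in [7], the construction of Vardi and Wolper [15] then yields a constraint automaton of exponential size for the data words that are accepted by $\mathbb A$ and satisfy $\varphi$. It uses no new kind of constraint. Let $\delta$ be the bound on its diameter from Theorem 3.

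Every atomic constraint is recognised by an NFA, and hence so is $\to$. The relation $\to^+$ is the union of the first $\delta+1$ powers of $\to$. An NFA for it can therefore be computed in time elementary in $\delta$ and the input size.

We now use a theorem of To and Libkin [4]. Given NFAs for a transition relation on words, for its transitive closure and for a set $S$ of configurations, one can compute in polynomial time an NFA for the configurations from which some infinite run visits $S$ infinitely often. We apply this to the configurations with a final state, restrict the result to initial states and project away the auxiliary variables. This gives an NFA for $[\![\mathbb A,\varphi]\!]$. Inclusion of NFAs costs one more exponential, so all upper bounds follow.

**Lower bounds.** A formula of polynomial size describes the accepting runs of a constraint automaton. It encodes the states at positions $1,2,\dots$ by equalities between fresh variables, which remain unconstrained at position $0$. Thus Theorem 2 transfers to formulas, and its first part provides $\varphi_r$.

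Fix a problem in ACK. The simulation of Turing machines by two-counter machines [11] has elementary overhead. From an instance we can therefore compute, primitive recursively, a number $r$ and a two-counter machine $M$ whose counters never exceed $F_r(r)$ and which accepts exactly if the instance is positive. The second part of Theorem 2 completes the reduction to inclusion. Finally, $[\![\varphi]\!]\subseteq[\![\psi]\!]$ is equivalent to $[\![\varphi\lor\psi]\!]=[\![\psi]\!]$. ∎

*Remark 5.* Let a fresh state lead, without constraints, to a state that offers the initial transitions of both $\mathbb A_r$ and $\mathbb B_{r,M}$. The automata constructed below accept by reaching a final sink. Label these two sinks $p$ and $q$. Then $\mathsf{EX}(\mathsf{EF}\,p\land\neg\mathsf{EF}\,q)$ holds at the fresh state exactly if the inclusion fails. Evaluating this fixed formula at a given configuration is therefore ACK-hard. It is in ACK by the NFA for $\to^+$.

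## 3 An Ackermannian Lower Bound

We prove Theorem 2 in four steps. We first isolate a machine model that constraint automata can simulate. We then read its inputs as finite trees and define procedures for moving and counting in such a tree. Finally we prove these procedures correct and assemble two machines from them.

### 3.1 Scrambling Machines

**Definition 6.** A *scrambling machine* has finitely many states, *heads* and *tracks*. All tracks have the same cells $0,\dots,\ell-1$, ordered from left to right, and hold one bit per cell. Each head points to a cell. Some tracks are *input tracks*, and their contents form the *input*, of length $\ell\ge1$. A transition may

- move a head to a nondeterministically chosen cell,
- check that $h<h'$ or that $h=h'$ for two heads,
- check that a given track has a given bit at a given head, or
- *scramble* a non-input track from a head $h$, that is, replace its bits in all cells $\ge h$ by nondeterministically chosen bits.

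A failed check blocks the run. Heads and non-input tracks start with arbitrary values. An input is *accepted* if some run reaches the final state.

**Lemma 7.**

1. *Inserting cells with arbitrary contents into an accepted input yields an accepted input.*
2. *From a scrambling machine one can compute in polynomial time a constant-free constraint automaton $\mathbb A$ such that $[\![\mathbb A]\!]$ consists of the tuples whose designated components form an accepted input. The other components are arbitrary, and every nonzero letter is read as the bit $1$.*

*Proof.* For the first claim, repeat the accepting run without visiting the new cells.

For the second, represent each track by a word of length $\ell$, and a head at cell $i$ by any word $g$ of length $i$. The first transition checks that the input components have the same length, keeps them, and chooses the other tracks and the heads. Moving and comparing heads are length constraints. Scrambling $z$ from $g$ is expressed by $|\mathsf Xz|=|z|\land|g|\le|z\sqcap\mathsf Xz|$.

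The word $z$ has the letter $a$ in cell $|g|$ if and only if there are pairwise $\preceq$-incomparable words $y_0\sqsubseteq\dots\sqsubseteq y_{k-1}$ with

$$y_a=z\qquad\text{and}\qquad|y_i\sqcap y_j|=|g|\ \text{ for all } i\ne j.$$

Indeed, such words share their first $|g|$ letters and continue with $k$ different letters in increasing order. They can be guessed as the next values of $k$ auxiliary variables. Each transition copies the heads and tracks that it does not modify. The final state becomes a sink with an unconstrained loop. ∎

### 3.2 Inputs as Trees

Let $D=r+1$. Our machines have input tracks $I_0,\dots,I_D$. Every input determines a finite tree whose *nodes* are intervals of cells.

- The root has depth $0$ and consists of all cells.
- The *marks* of a node of depth $d$ are those of its cells in which $I_d$ has a $1$.
- If $d<D$, the node has one child for every two consecutive marks. The child is the possibly empty interval strictly between these marks, which are called its *borders*.

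We number the nodes $0,1,2,\dots$ in preorder, **visiting children from right to left**, and identify each node with its number.

**Definition 8.** A node $v$ is *exact* if it has exactly $v+3$ marks. An input is *perfect* if all its nodes are exact.

**Lemma 9.** *Perfect inputs exist. They all have the same number $N_r$ of nodes, and $N_r\ge F_r(r)$. Their length exceeds $N_r$.*

*Proof.* In a perfect input, every node $v$ of depth less than $D$ has $v+2$ children. Let $f_j(v)$ be the first number after the subtree of a node $v$ of depth $D-j$. Then

$$f_0(v)=v+1,\qquad f_{j+1}(v)=f_j^{\,v+2}(v+1).$$

This recursion determines a unique finite tree. To realise it, write down $v+3$ marks for each node $v$, with the encodings of its children between them, and let each cell carry a $1$ on exactly one input track.

Induction gives $f_j\ge F_j$. Also $f_r(1)\ge r$, because a tree of height $r$ has more than $r$ nodes. Hence $N_r=f_{r+1}(0)=f_r(f_r(1))\ge F_r(r)$. The last node alone has $N_r+2$ marks. ∎

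For each depth $d$ the machines have four further tracks: a pointer $P_d$, a counter $C_d$, a temporary track $T_d$ and a sweep track $S_d$. They also have a constant number of tracks, jointly called $R_d$, for return addresses.

For a node $v$ of depth $d$, let $P(v)$ be the word that $P_d$ spells on the marks of $v$. Define $C(v)$, $T(v)$ and $S(v)$ likewise. We also read these words as binary numbers, with the most significant bit on the left. For $v\ne0$, let $R(v)$ be the contents of $R_d$ at the left border of $v$. Together these data form the *store* of $v$.

To *write at $v$* is to scramble a track of the depth of $v$ from a mark of $v$ or from its left border. Among nodes of equal depth, those with larger numbers lie further left. This gives the property on which the construction rests.

> **(W)** Writing at $v$ affects only the scrambled track, and only the stores of nodes $u\le v$ of the same depth as $v$.

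The machine is *at the node $v$*, of depth $d$, if

- its finite control holds $d$,
- for $1\le e\le d$, two dedicated heads point to the borders of the node of depth $e$ on the path to $v$, and
- for each proper ancestor $u$ of $v$, the word $P(u)$ has its ones exactly on the borders of the child of $u$ that leads to $v$.

Initially the machine is at the root. By (W), writing at $v$ leaves it at $v$. Using the border heads and $I_d$, it can choose a mark of $v$ nondeterministically.

### 3.3 Tests, Moves and Sweeps

A *pattern* is a language $\Gamma^*w\Delta^*$, where $\Gamma$ and $\Delta$ are possibly empty sets of letters and no letter of $w$ belongs to $\Gamma\cup\Delta$. We use the following patterns over bits and over pairs $[ab]$ of bits:

$$\mathit{zero}=0^*,\qquad \mathit{full}=1^*,\qquad \mathit{first}=0^*11,\qquad \mathit{last}=110^*,$$

$$\mathit{equal}=\{[00],[11]\}^*,\qquad \mathit{plus}=\{[00],[11]\}^*[01][10]^*,\qquad \mathit{left}=[00]^*[01][11][10][00]^*.$$

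Thus *plus* says that the second number is the successor of the first. The pattern *left* says that a single block $11$ moves one place to the left. Exchanging the two components gives the patterns *minus* and *right*.

The central procedure is $\mathrm{Test}(Z,\Lambda)$, for $Z\in\{P,C\}$ and a pattern $\Lambda$. Called at $v$, it is meant to check that the *tested word* belongs to $\Lambda$. The tested word is $Z(v)$ if $\Lambda$ is over bits. It is $Z(v)$ paired letter by letter with $T(v)$ if $\Lambda$ is over pairs.

We first define macros that use Test. Below, $v$ is the current node, $d$ is its depth, and $(\dots)^*$ denotes nondeterministic repetition.

- **Guess**$(Z)$: scramble $Z_d$ from some mark of $v$.
- **Set**$(Z,\Lambda)$: Guess$(Z)$; Test$(Z,\Lambda)$.
- **Update**$(Z,\Lambda)$: Guess$(T)$; Test$(Z,\Lambda)$; Guess$(Z)$; Test$(Z,\mathit{equal})$.
- **Up**: decrease $d$, blocking if $d=0$.
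- **Down**: put the border heads of depth $d+1$ on two different marks of $v$ at which $P_d$ has a $1$; increase $d$.
- **Next**:
  - if $d<D$: Set$(P,\mathit{first})$; Down.
  - if $d=D$: Up; (Test$(P,\mathit{last})$; Up)$^*$; Update$(P,\mathit{left})$; Down.
- **Prev**: Up; then choose one of
  - Test$(P,\mathit{first})$.
  - Update$(P,\mathit{right})$; Down; while $d<D$ do (Set$(P,\mathit{last})$; Down).
- **Tick**: choose a mark $h$ of $v$; check that $S_d$ has $0$ at $h$; scramble $S_d$ from $h$; check that $S_d$ has $1$ at $h$.
- **Sweep**: Guess$(S)$; then
  - if $d=0$: Tick seven times.
  - if $d>0$: Tick; Prev; Set$(C,\mathit{zero})$; (Update$(C,\mathit{plus})$; Next; Tick; Tick; Prev)$^*$; Test$(C,\mathit{full})$; Next.

A Tick strictly increases the number $S(v)$, and every increase is possible. The *own ticks* of a Sweep are those displayed in its definition, as opposed to those inside the tests that it calls.

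For $\Lambda=\Gamma^*w\Delta^*$, the procedure **Test**$(Z,\Lambda)$ runs a deterministic finite automaton for $\Lambda$ in the finite control, as follows.

1. Write the return address into $R(v)$, by scrambling and checking.
2. Check that $w$ is a subword of the tested word, by choosing $|w|$ marks.
3. Perform a Sweep. After each own tick, at a mark $h$ say, do one of two things. Either exhibit a mark of $v$ left of $h$ at which $S_d$ has $0$, or feed the letter of the tested word at $h$ to the finite automaton.
4. Check that the finite automaton accepts. Read $R(v)$ and continue at that address.

All macros are expanded in place, so Test is the only recursive procedure. A return address consists of a program point of the caller together with the caller's parameters and automaton state. There are constantly many addresses. At the root, Test makes no further calls, and we keep its return address in the finite control. Altogether we use $O(r)$ states, heads and tracks.

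### 3.4 Correctness

**Definition 10.** Test is *correct at $v$* if every call made at $v$ has the following properties.

1. A run can leave the call only by returning to its caller. It is then at $v$. The words $P(v),C(v),T(v)$ and the stores of all nodes $>v$ are unchanged.
2. Some run returns if and only if the tested word belongs to the pattern.

We say that a macro *leads to* $u$ if some run completes it and every run that completes it ends at $u$. The next lemma does not assume that $v$ itself is exact.

**Lemma 11.** *Let $v$ be a node. Assume that all nodes $u<v$ are exact and that Test is correct at them.*

1. *If $v>0$, then Prev leads from $v$ to $v-1$, and Next leads from $v-1$ to $v$. Neither changes $C(v-1)$ or the store of a node $\ge v$.*
2. *A completed Sweep at $v$ makes exactly $2^{v+3}-1$ own ticks, all at $v$, and ends at $v$. Within the stores of nodes $\ge v$ it changes only $S(v)$, and only by its initial Guess and its own ticks.*
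3. *A Sweep at $v$ can be completed if and only if $v$ has at least $v+3$ marks. In that case it can be completed so that $S(v)$ counts $0,1,\dots,2^{v+3}-1$.*

*Proof.* At a node $u<v$, the macro Set$(Z,\Lambda)$ assigns to $Z(u)$ a value in $\Lambda$. The macro Update$(Z,\Lambda)$ replaces $Z(u)$ by its image under $\Lambda$, and cannot be completed if there is none. By (W) and Definition 10, both macros preserve the other one of $P(u),C(u)$ and the stores of all nodes $>u$.

(1) Suppose that $v$ is a first, that is rightmost, child. Its parent is $v-1$. Only the first alternative of Prev can be completed, and Next sets $P(v-1)$ to *first* and descends to $v$. All tests and assignments are issued at $v-1$, and none assigns to $C$.

Otherwise $v-1$ is the last node in the subtree of the preceding sibling of $v$. All nodes of this subtree are exact, so $v-1$ has depth $D$. Now only the second alternative of Prev can be completed. It moves to the preceding sibling and descends along last children to $v-1$. From $v-1$, Next must climb exactly as long as it comes from a last child, since otherwise a Test or the Update fails. It then moves to $v$. All tests and assignments are issued at proper ancestors of $v-1$, which are smaller than $v-1$.

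In both cases the claimed data are preserved.

(2) For the root the claim is immediate. Let $v>0$. By (1), the Sweep alternates between $v$, where it ticks, and $v-1$, where it operates on $C$. Its own ticks write only to a sweep track, so neither they nor the moves change $C(v-1)$. This counter has $v+2$ digits and runs from *zero* to *full* in steps of one. Hence the loop is executed $2^{v+2}-1$ times, and the number of own ticks is $1+2(2^{v+2}-1)=2^{v+3}-1$. The moves and the operations at $v-1$ preserve the stores of all nodes $\ge v$.

(3) Each own tick increases $S(v)$, so at least $v+3$ digits are necessary. If there are that many, guess $S(v)=0$ and let every own tick add one. By the above, all the other instructions can be completed. ∎

**Proposition 12.** *If all nodes $u\le v$ are exact, then Test is correct at $v$.*

*Proof.* By induction on $v$ we may apply Lemma 11. Its second part and (W) show that a call preserves $P(v),C(v),T(v)$ and the stores of larger nodes. It also shows that $R(v)$ is unchanged between steps 1 and 4. This proves the first property of Definition 10.

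Let $m=v+3$ and let $y$ be the tested word. In a completed Sweep, the $m$-digit number $S(v)$ increases $2^m-1$ times. It therefore takes the values $0,1,\dots,2^m-1$ in this order. A tick at the $i$-th mark has no $0$ to its left exactly if it is the step

$$1^{i-1}\,0\,1^{m-i}\ \longmapsto\ 1^i\,0^{m-i}.$$

These steps occur once each, in the order $i=1,\dots,m$. At each of them the machine has to feed a letter, and at every other own tick it may decline. So the word $y'$ fed to the finite automaton always has $y$ as a subword, and $y'=y$ is possible.

In particular, some run returns if $y\in\Lambda=\Gamma^*w\Delta^*$. Conversely, suppose that a run returns. Then $y'\in\Lambda$, and $w$ is a subword of $y$. The only letters of $y'$ outside $\Gamma\cup\Delta$ are the $|w|$ letters of its middle part, so all of them survive in $y$. Hence $y\in\Lambda$. ∎

*Proof (of Theorem 2).* We define two scrambling machines. The machine $\mathcal A$ executes

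> Sweep; (Next; Sweep)$^*$; check $d=D$; repeat (Up; Test$(P,\mathit{last})$) until $d=0$; accept.

The machine $\mathcal B_M$ executes Next$^*$ and then chooses one of two branches.

- It executes Sweep; Tick; and accepts.
- It sets $P$ and $C$ to *zero* and simulates $M$ with these two counters, accepting if $M$ does. It uses Update with *plus* or *minus*, and Test with *zero*. The state of $M$ stays in the finite control.

Consider first an input that is not perfect, and let $v$ be its least inexact node. By Proposition 12, Lemma 11 applies to all nodes up to $v$. There are two cases.

- If $v$ has fewer than $v+3$ marks, then $\mathcal A$ rejects. Its final check fails at each node $u<v$, because $u$ is not the last node, and it cannot complete the Sweep at $v$.
- If $v$ has more than $v+3$ marks, then $\mathcal B_M$ accepts. It moves to $v$, counts up to $2^{v+3}-1$ and has room for a further tick.

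Consequently,

> **(P)** every input accepted by $\mathcal A$ and rejected by $\mathcal B_M$ is perfect.

Now consider a perfect input. Test is correct everywhere, and Next cannot be completed at the last node. The machine $\mathcal A$ accepts, and each of its accepting runs visits all $N_r$ nodes. The first branch of $\mathcal B_M$ fails, because a Sweep leaves $S(v)$ at its maximum. At the node $v$, the second branch simulates exactly the computations of $M$ with counters below $2^{v+3}$. As the last node is $N_r-1$, the machine $\mathcal B_M$ accepts if and only if $M$ accepts with counters below $2^{N_r+2}$.

Let $\mathbb A_r$ and $\mathbb B_{r,M}$ be the automata given by Lemma 7. We have proved the second claim and the bound on the diameter.

Finally, take an NFA for $[\![\mathbb A_r]\!]$ with $s$ states, and a machine $M$ that never accepts. The NFA accepts a perfect input, with all other components empty. Removing cycles from an accepting path deletes cells and leaves an input of length less than $s$ that $\mathcal A$ accepts. The machine $\mathcal B_M$ rejects the original input, so by Lemma 7(1) it also rejects the shorter one. By (P) the shorter input is perfect, and Lemma 9 gives $s>N_r$. ∎

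## 4 The Diameter of Constraint Automata

We prove the first two parts of Theorem 3. The third needs a different induction and is proved in Appendix A. Constants can be replaced by variables that never change, so we assume that there are none.

The idea is to relax the two ends of a run until they are joined by a short run. Either this run can be stretched to fit the original ends, or the relaxation can be tightened.

### 4.1 Columns and Stretching

The *column* of a tuple $\bar x$ at *level* $\ell$ lists the letters of its words in cell $\ell$, with a blank for each word of length at most $\ell$. The *matrix* of $\bar x$ is the sequence of its columns at levels $0,\dots,\max_i|x_i|$. A level, and its column, is *critical* if the level equals some $|x_i\sqcap x_j|$, where $i=j$ is allowed. A tuple of $p$ words has fewer than $2p$ critical levels.

The critical columns before a level determine which words have already ended and which still agree. A column is noncritical exactly if it has blanks just for the former and gives equal letters to the latter. So noncritical columns can be deleted, or inserted anywhere after the same sequence of critical columns. The result is again a matrix, with the same critical columns. We write $\bar x\le\bar y$ if the matrix of $\bar x$ arises from that of $\bar y$ by deleting noncritical columns.

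An *embedding* is a map $\Sigma^*\to\Sigma^*$ that preserves all atomic constraints and their negations. Embeddings map runs to runs.

**Lemma 13.** *If $\bar x\le\bar y$, then some embedding maps $\bar x$ to $\bar y$.*

*Proof.* It suffices to treat one deleted column, at level $\ell$. For $u\in\Sigma^\ell$, all words of $\bar y$ with prefix $u$ continue with the same letter $a_u$. Put $a_u=0$ if there is no such word. Let $\iota$ fix the words shorter than $\ell$, and let $\iota(uw)=ua_uw$ for $|u|=\ell$. This map is injective, commutes with $\sqcap$ and preserves $\sqsubseteq$. It acts on lengths by a strictly increasing function, and it maps $\bar x$ to $\bar y$. ∎

**Lemma 14.** *Let $\Gamma$ be the set of letters of a word $f$. If some word over $\Gamma$ of length at most $h$ is not a subword of $f$, then $f$ is a product of at most $2h$ factors, each of which is a single letter or misses a letter of $\Gamma$.*

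*Proof.* Match the missing word $b_1b_2\cdots$ greedily from the left. This gives $f=g_1b_1\cdots g_{j-1}b_{j-1}g_j$ with $j\le h$, where $b_i$ does not occur in $g_i$. ∎

### 4.2 Variants and Short Runs

Suppose that $(q',\bar u')$ is reachable from $(q,\bar u)$, and let $\bar z=(\bar u,\bar u')$. A *factorisation* cuts the matrix of $\bar z$ into nonempty factors $f_1,\dots,f_m$ so that each critical column is a factor by itself. A factor with one column is *short* and has *rank* $0$. Any other factor is *long*, and its rank is the number of different columns in it.

A *variant* replaces each long factor $f_j$ by a possibly empty word $f_j'$ over the columns of $f_j$. The result is the matrix of a tuple $\bar z'=(\bar v,\bar v')$. A *run of the variant* is a run from $(q,\bar v)$ to $(q',\bar v')$. Put

$$g(m)=|Q|\cdot\bigl(1+(m+1)(k+1)^{3n}\bigr)^{m+6n}.$$

**Lemma 15.** *Some variant with $|f_j'|\le 2n\,g(m)$ for all long factors has a run with at most $g(m)$ configurations.*

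*Proof.* Among all runs of all variants choose a shortest one, and let $\bar z'$ be its variant. For a configuration $(p,\bar x)$ of this run, consider the matrix of $(\bar z',\bar x)$. Label each column with the index of the factor at its level, or with $m+1$ if it lies beyond the matrix of $\bar z'$. Call a column *pinned* if it is critical or its label is the index of a short factor. The *profile* of the configuration consists of $p$ and the sequence of labelled pinned columns. There are at most $m+6n$ pinned columns, and hence at most $g(m)$ profiles.

Suppose that $(p,\bar x)$ and a later configuration $(p,\bar y)$ have the same profile. Merge their two matrices as follows. Keep one copy of each pinned column. In each gap delimited by pinned columns, take the unpinned columns of both matrices and interleave them so that the labels do not decrease.

The result is the matrix of a tuple $(\bar z'',\bar w)$ such that $\bar z''$ is a variant, $(\bar z',\bar x)\le(\bar z'',\bar w)$ and $(\bar z',\bar y)\le(\bar z'',\bar w)$. Lemma 13 provides two embeddings. Apply the first to the run up to $(p,\bar x)$, and the second to the run from $(p,\bar y)$ on. The images meet in $(p,\bar w)$ and form a shorter run of a variant, which is a contradiction.

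So the run has at most $g(m)$ configurations. The tuple of all its words has at most $2n\,g(m)$ critical levels. Delete every level that is neither critical for this tuple nor the level of a short factor. By Lemma 13 the result is still a run, and its variant is as required. ∎

*Proof (of Theorem 3, parts 1 and 2).* Start with the factorisation into critical columns and maximal blocks of noncritical columns. It has at most $8n$ factors, of which at most $4n$ are long.

Apply Lemma 15. If every $f_j'$ is a subword of $f_j$, then $\bar z'\le\bar z$. Lemma 13 then gives a run from $(q,\bar u)$ to $(q',\bar u')$ with at most $g(m)$ configurations, and we stop. Otherwise Lemma 14 *splits* some long factor into at most $4n\,g(m)$ factors of smaller rank, and we repeat. Since ranks decrease, the process terminates. It remains to bound the final number of factors.

**Part 1.** Let $m_0=8(|\mathbb A|+k)$. There is an absolute constant $c$ such that $m+4n\,g(m)\le F_c(m)$ for all $m\ge m_0$. We claim that a sequence of splits of factors of rank at most $j$, starting with at most $m$ factors for some $m\ge m_0$, ends with at most $F_{c+2j}(m)$ factors.

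For $j=0$ there is no split. Let $j>0$ and $i=c+2j-2$. No factor of rank $j$ is created, so at most $m$ splits concern rank $j$. They cut the sequence into at most $m+1$ phases. By induction, a phase together with the following split raises a bound $x$ on the number of factors to at most $F_i(F_i(x))\le F_{i+1}(x)$. The final number is therefore at most $F_{i+1}^{m+1}(m)=F_{i+2}(m)$, as claimed.

All ranks are at most $K=(k+1)^{2n}$. Hence the diameter is at most $F_{c+2K+1}(m_0)$.

**Part 2.** Without $\sqsubseteq$, every automorphism of $(\Sigma^*,\preceq)$ maps runs to runs. Call a tuple *normal* if its noncritical columns contain only zeros and blanks. At a noncritical level, each prefix $u$ of a word in the tuple has a unique child $ua$ that is also such a prefix. Exchanging the letters $a$ and $0$ after each such $u$ defines an automorphism that makes the tuple normal. It fixes every normal subtuple.

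We may thus assume that $\bar z$ is normal. Then all variants are normal and all long factors have rank $1$, so at most $4n$ splits occur.

In the proof of Lemma 15, normalise $(\bar z',\bar x)$ before taking its profile. The normalising automorphism fixes $\bar z'$, and the proof goes through after composing it with the corresponding embedding. A profile is now determined by its state and its labelled critical columns. So the exponent $m+6n$ in $g(m)$ can be replaced by $6n$. Each split then raises $m$ to at most $(|Q|\,m\,k^n)^{O(n)}$, and $4n$ splits give a doubly exponential bound. ∎

*Remark 16.* For fixed $n$ and $k$, the bound in Part 1 is primitive recursive. The dimension of the constant-free automata in Theorem 2 must therefore grow with $r$.

## A Proof of Part 3 of Theorem 3

Without length comparisons, a run can be described by pebbles that move on the prefixes of its first and last data values. We first bound the diameter of such pebble systems and then give the translation.

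### A.1 Pebble Systems

We need a simple form of the small-subword theorem of Karandikar and Schnoebelen [6].

**Lemma 17.** *Let $h\ge1$. Every word with $j$ different letters has a subword of length at most $jh^j$ with the same subwords of length at most $h$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Cut the word from the left into minimal factors that contain all $j$ letters, followed by a remainder that does not. If there are at least $h$ such factors, keep one occurrence of each letter in each of the first $h$. Otherwise the word is a product of at most $h$ words with fewer different letters and at most $h$ single letters. Shrinking the former by induction leaves length at most $h(j-1)h^{j-1}+h\le jh^j$. ∎

A *board* is a linear order that is coloured by $\Sigma$ and partitioned into finitely many intervals, called *zones*. Each zone is finite or *generic*. A generic zone is countable, dense and without endpoints, and each of its colours is dense in it. Singletons and generic zones have *rank* $0$. The rank of any other zone is the number of its colours. The *type* of a tuple of points records their order, colours and zones.

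A *pebble system* with $n$ pebbles has finitely many states and rules $(q,\tau,q')$. Such a rule allows a step from $(q,\bar a)$ to $(q',\bar b)$ whenever the $2n$ points $(\bar a,\bar b)$ have type $\tau$. The *weight* of a configuration is the sum, over its pebbles, of the ranks of their zones. It is at most $nk$.

**Lemma 18.** *Let $s\ge n+k$. Consider a pebble system with at most $s$ states on a board with at most $s$ zones, in which all steps join configurations of weight at most $W$. Its diameter is at most $s^{e_W}$, where $e_0=O(n)$ and $e_W=O(nk)\cdot(e_{W-1}+3)^{2n+2}$.*

*Proof.* We begin with a counting argument.

> **(C)** A shortest run between two configurations that visits at most $p$ points of finite zones has at most $s(p+5n^2ks)^n$ configurations.

To see this, describe a pebble in a finite zone by its point. Describe a pebble in a generic zone by its zone, its colour, its place among the $n$ pebbles and its place relative to the $2n$ pebbles of the two ends of the run. Suppose that two configurations have the same state and description. By back-and-forth in the generic zones, some automorphism of the board fixes both ends and maps the later configuration to the earlier one. Applying it to the rest of the run shortens the run. This proves (C).

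For $W=0$, apply (C) with $p=s$. Now let $W>0$ and $e=e_{W-1}\ge1$, and fix a shortest run $\rho$ between two configurations. For a zone $Z$ of positive rank, a *stay* in $Z$ is a maximal subrun in which every configuration has a pebble in $Z$.

**Step 1: every stay has at most $t=s^{3(e+3)^{2n+2}}$ steps.** Keep only the rules used during the stay. Make singleton zones of the points of $Z$ that carry a pebble in its first or last configuration. The rest of $Z$ falls into at most $2n+1$ intervals, which we call *pieces*. Replace each piece by a generic zone with the same colours. On the new board, apply the rules by treating all new zones as parts of $Z$.

The old board embeds into the new one, so the ends of the stay are still joined by a run. Both sides of every remaining rule have a pebble in $Z$, and all new zones have smaller rank than $Z$. Hence all steps now join configurations of weight at most $W-1$. If $s'\ge s$ bounds the number of zones, induction gives a run between the ends of the stay with at most $s'^{\,e}$ steps. It visits at most $h'=n(s'^{\,e}+1)$ points.

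Suppose that, in each replaced piece, the visited points spell a subword of the original piece. Then the run can be mapped back to the old board. As $\rho$ is shortest, the stay has at most $s'^{\,e}$ steps.

Otherwise, restore an offending piece and split it by Lemma 14 into at most $2h'$ finite zones. These also have smaller rank than $Z$, so the argument can be repeated. This happens at most $2n+1$ times, since each piece is restored at most once. Initially $s'=s+4n\le s^3$, and each repetition raises $s'$ to at most $s'+2h'\le s'^{\,e+3}$. This gives the bound $t$.

**Step 2: few points suffice.** Let $h=n(t+1)$. In each zone $Z$ of positive rank, use Lemma 17 to choose a set $Z'$ of at most $kh^k$ points that has the same subwords of length at most $h$.

A stay visits at most $h$ points of $Z$, so these can be moved into $Z'$ while preserving order and colours. Do this for all stays that contain neither end of $\rho$. Different stays in $Z$ are separated by a configuration without a pebble in $Z$, so the type of every step is preserved.

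We obtain a run with the same ends and the same length that visits at most $s(kh^k+2h)$ points of finite zones. By (C), its length is at most $t^{O(nk)}$. ∎

### A.2 From Constraint Automata to Pebble Systems

Let $\mathbb A$ be constant-free and without length comparisons. Suppose that $(q',\bar u')$ is reachable from $(q,\bar u)$, and put $\bar z=(\bar u,\bar u')$.

The *ancestor tree* of a tuple consists of $\varepsilon$, its words and their greatest common prefixes. The *shape* of the tuple is the isomorphism type of this tree, with the components of the tuple named and each edge labelled by the first letter of the word that it spells. The shape determines $=$, $\preceq$ and $\sqsubseteq$ on the tuple.

Let $U$ be the set of prefixes of words of $\bar z$, ordered by $\sqsubseteq$. We turn $U$ into a board with at most $8n$ zones. Each node of the ancestor tree of $\bar z$ is a singleton zone, with an arbitrary colour. The words strictly inside an edge of this tree form one zone. Each of them has exactly one child in $U$ and is coloured by the letter leading to that child.

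The *anchor* of a word is its longest prefix in $U$. The *abstraction* of a configuration $(p,\bar x)$ is the pebble configuration whose state consists of $p$ and the shape of $(\bar z,\bar x)$, and whose pebbles lie on the anchors of $\bar x$. For every step of $\mathbb A$, give the pebble system the rule formed by the two abstract states and the type of the $2n$ anchors. Thus every run of $\mathbb A$ induces a pebble run.

**Lemma 19.** *Every pebble run with at least one step is the abstraction of a run of $\mathbb A$.*

*Proof.* Consider first a single pebble step. Its rule comes from a step of $\mathbb A$ whose anchors have the same type as the given pebbles. In that step, replace each word $aw$ with anchor $a$ by $bw$, where $b$ is the corresponding pebble. The points $a$ and $b$ have the same zone and colour, so the same letters lead from them to children in $U$. Hence $b$ is the anchor of $bw$. The order of the anchors is also preserved, so the joint shape of $\bar z$ and the two data tuples is unchanged. We obtain a step of $\mathbb A$ with the required abstraction.

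It remains to join a run that ends in $(p,\bar x)$ to a step that starts in a configuration $(p,\bar y)$ with the same abstraction. For $u\notin U$ and $a\in\Sigma$, consider the map that sends each word $uw$ to $uaw$ and fixes all other words. It fixes $U$ and preserves shapes and anchors. So it maps runs to runs with the same abstraction.

The ancestor trees of $(\bar z,\bar x)$ and $(\bar z,\bar y)$ are isomorphic. Corresponding nodes in $U$ are equal, because they are anchors or nodes of the ancestor tree of $\bar z$. An edge that ends outside $U$ is outside $U$ from its first letter on. It spells $bw$ in one tree and $bw'$ in the other, for the same letter $b$. By insertions of the above kind, we make it spell $bww'$ in both. Doing so for all these edges makes the two tuples equal, and the two runs can be concatenated. ∎

*Proof (of Theorem 3, part 3).* The configurations $(q,\bar u)$ and $(q',\bar u')$ are determined by their abstractions, since their words are named components of $\bar z$. By Lemma 19, their distance is at most the diameter of the pebble system.

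This system has exponentially many states and at most $8n$ zones, and its weights are at most $nk$. The recursion in Lemma 18 gives $\log e_{nk}\le(2n+2)^{O(nk)}$. Hence the diameter is at most triply exponential in $|\mathbb A|$, independently of $\bar z$. ∎
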